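\documentclass[a4paper,12pt]{article}
\usepackage[hscale=0.8,vscale=0.82,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator*{\pliminf}{p-lim\,inf}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\uH}{\underline{\mathcal{H}}}
\newcommand{\e}{\mathrm{e}}

\title{A Short Proof of the Rate Region and Concentration Theorems\\
for Separate Random Number Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several correlated general sources on finite alphabets are processed by
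separate extractors. The outputs are required to be close, in
statistical distance, to uniform and independent of side information
on a countable alphabet. Yang determined the achievable rate region of
this problem and showed that, at its interior points, pure-random-bin
and equal-random-bin extractors fail with doubly-exponentially small
probability. We give a short proof of these theorems, with the same
exponent, and of Yang's one-shot bounds on the distance, with the same
constants. Both one-shot bounds are derived from a single scalar
statistic, the lower one by Markov's inequality and the upper one by
the usual collision estimate. The analysis of random permutations
needed for equal bins is replaced by a count: bad maps are far rarer
than equal-bin maps, so most equal-bin maps are good. The same
argument applies to all sufficiently large families of maps.
\end{abstract}

\section{Introduction}

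The conversion of an imperfect source into fair random bits has been
studied since von Neumann \cite{vonNeumann}. Two lines of work are
relevant here.

The first line looks for the best rate available from a known source.
For one general source this is the spectral inf-entropy rate
\cite{VembuVerdu,Han}, and side information leads to its conditional
version \cite{Bloch}. For several separately processed sources,
Yassaee, Aref, and Gohari \cite{YAG14} proved achievability in the
memoryless case by Jensen's inequality, and noted that their proof
extends to general sources. They also obtained a one-shot upper bound
by a covariance computation \cite{YAG13}.

The second line analyzes universal hashing \cite{CarterWegman} through
collision probabilities. Its basic result, the leftover hash lemma
\cite{ILL}, has distributed versions for two sources
\cite{Wullschleger} and for more \cite{Chou}. Later developments
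include a decomposition into mean-zero terms for several quantum
systems \cite{ColomerWinter} and sharp one-shot bounds for a single
source \cite{ReguCheng}.

Yang \cite{Yang} gave the complete result for correlated general
sources. It consists of the rate region (Theorem~3.12 there), obtained
from a pair of one-shot bounds (Lemmas~3.8 and~3.10), and the
doubly-exponential concentration of two ensembles of extractors
(Theorems~4.2 and~4.5). The extension of the one-shot bounds to
general alphabets in \cite{YHZ} takes the finite case as given. The
longest part of the argument in \cite{Yang} concerns equal-random-bin
maps, whose values are dependent. It computes their pair
probabilities, represents them by random permutations, orders the
source letters by probability, couples conditional laws by
transpositions, and applies a martingale inequality. We know of no
other proof of that theorem.

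We prove all five of these statements using Markov's inequality, the
Cauchy--Schwarz inequality, and McDiarmid's inequality for independent
variables. The simplifications are as follows.

1) The $2^m-1$ constraints attached to $m$ sources are merged into one
statistic, the \emph{weight}. Extractors can only increase it, and its
mean under the ideal distribution is $2^m-1$. Markov's inequality then
gives the converse.

2) The distance is measured by the \emph{deficit} of the output bins,
which can only grow when source outcomes are discarded. Truncation
therefore needs no renormalization or mixture decomposition. One
truncated quantity serves both the direct part, where the estimate is
the known collision argument, and the concentration theorems.

3) The main new step removes the separate analysis of equal bins. For
source $i$ at rate $R_i$, equal-bin maps form a fraction at least
$\exp(-\e^{n(R_i+o(1))})$ of all maps, while the maps that spoil the
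performance form a fraction at most $\exp(-\e^{n(\uH(X_i)-o(1))})$.
Here $\uH(X_i)$ is the spectral inf-entropy rate of the source, which
exceeds $R_i$ inside the rate region. Applied to one source at a time,
this comparison proves both concentration theorems together.

One auxiliary statement of \cite{Yang} is not recovered, namely the
finite-length bound for equal bins in its Lemma~4.4. We replace it by
a different bound that yields the same theorem
(Remark~\ref{rem:finite}).

Section~\ref{sec:formulation} fixes the model.
Section~\ref{sec:region} proves the one-shot bounds and the rate
region, and Section~\ref{sec:refined} proves the concentration
theorems. Two standard facts are collected in the appendix.

The following notation is used. We put $[m]=\{1,\ldots,m\}$ and
$z^+=\max\{z,0\}$. The letter $S$ always denotes a \emph{nonempty}
subset of $[m]$, and $x_S=(x_i)_{i\in S}$. The statistical distance
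between distributions $P$ and $Q$ on a countable set is
\[
\mathrm{d}(P,Q)=\sup_B|P(B)-Q(B)|=\sum_z\bigl(Q(z)-P(z)\bigr)^+ .
\]
For real random variables $Z_n$, we write
$\pliminf_n Z_n=\sup\{r:P\{Z_n<r\}\to0\}$.

\section{Problem Formulation}\label{sec:formulation}

\begin{definition}[Sources]
Let $\cX_0$ be at most countable and let $\cX_1,\ldots,\cX_m$ be
finite. A \emph{one-shot source} is a random element
$X=(X_0,\ldots,X_m)$ of $\cX_0\times\cdots\times\cX_m$. Its component
$X_0$ is the side information, and values of $X_0$ with probability
zero are ignored. A \emph{general source} is an arbitrary sequence of
one-shot sources $X^{(n)}$ on $\cX_0^n\times\cdots\times\cX_m^n$. For a
general source, set
\[
h_S^{(n)}=\frac1n\ln\frac{1}{P_{X_S^{(n)}|X_0^{(n)}}(X_S^{(n)}\mid X_0^{(n)})},
\qquad
\uH(X_S\mid X_0)=\pliminf_{n\to\infty}h_S^{(n)} .
\]
The quantity $\uH(X_i)$ is defined in the same way without
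conditioning.
\end{definition}

\begin{definition}[Extractors]
Let $\varphi=(\varphi_i:\cX_i\to\cY_i)_{i\in[m]}$ be maps into finite
sets, and write $\varphi(x)=(\varphi_i(x_i))_{i\in[m]}$. Put
$M_i=|\cY_i|$, $M_S=\prod_{i\in S}M_i$, and $M=M_{[m]}$. The
\emph{ideal distribution} on $\cX_0\times\cY_1\times\cdots\times\cY_m$
is $Q(a,y)=P_{X_0}(a)/M$, and the error of $\varphi$ is
\[
d(X\mid\varphi)=\mathrm{d}\bigl(P_{X_0\varphi(X)},Q\bigr).
\]
At block length $n$, the rate of $\varphi_i^{(n)}$ is
$\rho_i^{(n)}=\frac1n\ln M_i^{(n)}$.
\end{definition}

\begin{definition}[Rate region]
The region $\cR(X)$ of a general source consists of all
$R\in[0,\infty)^m$ for which some extractors $\varphi^{(n)}$ satisfy
$\liminf_n\rho_i^{(n)}\ge R_i$ for every $i$ and
$d(X^{(n)}\mid\varphi^{(n)})\to0$.
\end{definition}

\begin{definition}[Ensembles]
A random map $\Phi_i:\cX_i\to\cY_i$ is \emph{universal} if
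$P\{\Phi_i(u)=\Phi_i(v)\}\le1/M_i$ whenever $u\ne v$. A
\emph{pure-random-bin map} is uniformly distributed over all maps. Its
values are independent and uniform, so it is universal. When
$M_i\le|\cX_i|$, an \emph{equal-bin map} is a map whose fibers differ
in size by at most one, and an \emph{equal-random-bin map} is
uniformly distributed over these maps.

The components of a random extractor $\Phi=(\Phi_i)_{i\in[m]}$ are
always independent of each other and of the source. We write
$d(X\mid\Phi)$ for the function $d(X\mid\cdot)$ evaluated at $\Phi$.
\end{definition}

\section{One-Shot Bounds and the Rate Region}\label{sec:region}

Fix a one-shot source and the output alphabets. The \emph{weight} of
an outcome $x=(x_0,\ldots,x_m)$ is
\[
W_X(x)=\sum_S M_S\,P_{X_S|X_0}(x_S\mid x_0).
\]
For a set $G$ of outcomes, the \emph{deficit} of $\varphi$ is
\begin{equation}\label{eq:deficit}
D_G(\varphi)=\sum_{a,y}
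\bigl(Q(a,y)-P\{X\in G,\ X_0=a,\ \varphi(X)=y\}\bigr)^+ .
\end{equation}
Dropping the condition $X\in G$ cannot increase any summand, and it
turns the sum into $d(X\mid\varphi)$. Hence
$d(X\mid\varphi)\le D_G(\varphi)$.

\begin{lemma}\label{lem:direct}
Let $t>0$. If $W_X\le t$ on $G$ and each $\Phi_i$ is universal, then
\[
\E\,d(X\mid\Phi)\le\E D_G(\Phi)\le P\{X\notin G\}+\tfrac12\sqrt t .
\]
\end{lemma}

\begin{proof}
Fix $a\in\cX_0$. For $x\in\cX_1\times\cdots\times\cX_m$, let
$q(x)=P\{X\in G,\ X_{[m]}=x\mid X_0=a\}$. Take an independent uniform
element $U$ of $\cY_1\times\cdots\times\cY_m$, and put
\[
Z=M\sum_x q(x)\,1\{\Phi(x)=U\},
\qquad
\lambda=\E Z=P\{X\in G\mid X_0=a\}.
\]
By independence and universality,
\[
M\,P\{\Phi(x)=\Phi(x')\}
\le\prod_{i=1}^m\bigl(1+M_i1\{x_i=x_i'\}\bigr)
=1+\sum_S M_S1\{x_S=x_S'\}.
\]
Multiplying by $q(x)q(x')$ and summing over $x$ and $x'$ gives
\[
\E Z^2\le\lambda^2+\sum_x q(x)\,W_X(a,x)\le\lambda^2+t .
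\]
Therefore, by the Cauchy--Schwarz inequality,
\[
\E(1-Z)^+\le1-\lambda+\E(\lambda-Z)^+
=1-\lambda+\tfrac12\E|Z-\lambda|
\le1-\lambda+\tfrac12\sqrt t .
\]
The average of the left-hand side over $a\sim P_{X_0}$ is
$\E D_G(\Phi)$, and that of $1-\lambda$ is $P\{X\notin G\}$.
\end{proof}

\begin{lemma}\label{lem:converse}
For every $\varphi$ and every $t>0$,
\[
d(X\mid\varphi)\ge P\{W_X(X)\ge t\}-\frac{2^m-1}{t}.
\]
\end{lemma}

\begin{proof}
Regard $Y=(X_0,\varphi(X))$ as a one-shot source, with weight $W_Y$
formed from the same numbers $M_S$. Merging outcomes can only increase
their probabilities, so $W_Y(Y)\ge W_X(X)$. Under $Q$, each of the
$2^m-1$ terms of $W_Y$ has mean one. Thus the set $\{W_Y\ge t\}$ has
probability at least $P\{W_X(X)\ge t\}$ under $P_Y$, and at most
$(2^m-1)/t$ under $Q$ by Markov's inequality.
\end{proof}

\begin{remark}\label{rem:oneshot}
For $r>0$, let $B_r$ be the set of outcomes at which some term of
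$W_X$ is at least $1/r$. Lemma~\ref{lem:direct} with
$G=B_r^{\mathsf c}$ and $t=(2^m-1)/r$, and Lemma~\ref{lem:converse}
with $t=1/r$, give
\[
\E\,d(X\mid\Phi)\le P\{X\in B_r\}+\frac{\sqrt{2^m-1}}{2\sqrt r},
\qquad
d(X\mid\varphi)\ge P\{X\in B_r\}-(2^m-1)r .
\]
These are Lemmas~3.8 and~3.10 of \cite{Yang}. The first is stated
there for $1$-random-bin maps, which satisfy
$P\{\Phi_i(u)=\Phi_i(v)=y\}\le M_i^{-2}$ for $u\ne v$ and are
therefore universal.

The collision estimate in Lemma~\ref{lem:direct} is that of the
distributed leftover hash lemma \cite{Wullschleger,Chou}, and
truncation without renormalization also appears in \cite{YAG13}.
Lemma~\ref{lem:converse} follows the testing principle of
\cite[Lemma~2.1.2]{Han} and \cite{Bloch,Yang}, with one expectation in
place of a count of images and a union bound.
\end{remark}

\begin{theorem}[{\cite[Theorem~3.12]{Yang}}]\label{thm:region}
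For every general source $X$,
\[
\cR(X)=\Bigl\{R\in[0,\infty)^m:\
\sum_{i\in S}R_i\le\uH(X_S\mid X_0)\text{ for all }S\Bigr\}.
\]
\end{theorem}

\begin{proof}
Write $H_S=\uH(X_S\mid X_0)$, which is finite by
Proposition~\ref{prop:entropy}. At block length $n$, the weight of the
observed outcome is
\begin{equation}\label{eq:weight}
W_n=\sum_S\exp\Bigl(n\Bigl(\sum_{i\in S}\rho_i^{(n)}-h_S^{(n)}\Bigr)\Bigr).
\end{equation}

1) Direct part: Let $R$ satisfy the inequalities. Sources with $R_i=0$
are given a one-point output alphabet and removed, so we may assume
that all $R_i>0$. Choose $\delta_n\to0$ so slowly that
$n\delta_n\to\infty$ and $P\{h_S^{(n)}<H_S-\delta_n\}\to0$ for all
$S$. For large $n$, take
$M_i^{(n)}=\lfloor\e^{n(R_i-2\delta_n)}\rfloor$, so that
$\rho_i^{(n)}\to R_i$. By \eqref{eq:weight},
$W_n\le2^m\e^{-n\delta_n}$ with probability tending to one.
Lemma~\ref{lem:direct} shows that the mean error of pure random
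binning tends to zero. For each $n$, choose an extractor whose error
is at most the mean.

2) Converse part: Suppose that $\sum_{i\in S}R_i>H_S+2\delta$ for some
$S$ and some $\delta>0$, and that $\liminf_n\rho_i^{(n)}\ge R_i$ for
all $i$. For large $n$, the event $h_S^{(n)}<H_S+\delta$ implies
$W_n\ge\e^{n\delta}$. By the definition of $H_S$, the probability of
this event does not tend to zero. By Lemma~\ref{lem:converse} with
$t=\e^{n\delta}$, neither does the error.
\end{proof}

\section{Refined Analysis by Counting}\label{sec:refined}

We say that a family of maps between two finite sets has \emph{cost}
$k$ if it makes up the fraction $\e^{-k}$ of all maps between them.
The family of all maps has cost zero. The next lemma is all that we
need to know about equal bins.

\begin{lemma}\label{lem:count}
For $1\le K\le N$, the family of equal-bin maps from an $N$-element
set to a $K$-element set has cost at most $K\ln(N+1)$.
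\end{lemma}

\begin{proof}
Classify all maps by their vector $(n_1,\ldots,n_K)$ of fiber sizes.
There are at most $(N+1)^K$ classes, of sizes $N!/\prod_j n_j!$. If
$n_j\ge n_l+2$, then moving one unit from $n_j$ to $n_l$ gives a
larger class. Hence a largest class consists of equal-bin maps.
\end{proof}

\begin{lemma}\label{lem:concentration}
Let $X$ be a one-shot source and let each $\Phi_i$ be uniform over a
family $\cF_i$ of cost $k_i$. Let $t,\beta_1,\ldots,\beta_m>0$, and
suppose that every $x\in G$ satisfies $W_X(x)\le t$ and
$P_{X_i}(x_i)\le\beta_i$ for all $i\in[m]$. Then, for $\delta>0$,
\[
P\Bigl\{d(X\mid\Phi)>P\{X\notin G\}+\tfrac12\sqrt t+m\delta\Bigr\}
\le\sum_{i=1}^m\exp\bigl(k_i-2\delta^2/\beta_i\bigr).
\]
\end{lemma}

\begin{proof}
Let $f_i(\varphi_1,\ldots,\varphi_i)$ be the average of $D_G(\varphi)$
over \emph{all} maps $\varphi_{i+1},\ldots,\varphi_m$. Then
$f_m(\varphi)=D_G(\varphi)\ge d(X\mid\varphi)$, and
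$f_0\le P\{X\notin G\}+\frac12\sqrt t$ by Lemma~\ref{lem:direct} for
pure random binning. So the event in question requires
$f_i-f_{i-1}>\delta$ for some $i$.

Fix $i$ and $\varphi_1,\ldots,\varphi_{i-1}$. Changing one value
$\varphi_i(u)$ moves total mass $c(u)=P\{X\in G,\ X_i=u\}$ between the
cells $(a,y)$ in \eqref{eq:deficit}. A cell that gains mass does not
increase its deficit, and a cell that loses mass increases it by at
most the amount lost. Thus $D_G$, and with it $f_i$, changes by at
most $c(u)$. Moreover,
$\sum_u c(u)^2\le\beta_i\sum_u c(u)\le\beta_i$.

Since $f_{i-1}$ is the average of $f_i$ over all $\varphi_i$,
Proposition~\ref{prop:mcdiarmid} shows that the maps $\varphi_i$ with
$f_i-f_{i-1}>\delta$ form a fraction at most $\e^{-2\delta^2/\beta_i}$
of all maps. They therefore occupy a fraction at most
$\e^{k_i-2\delta^2/\beta_i}$ of $\cF_i$. As $\Phi_i$ is independent of
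$\Phi_1,\ldots,\Phi_{i-1}$, a union bound over $i$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:concentration}
Let $X$ be a general source, and let $\rho_i^{(n)}\to R_i$, where
$\sum_{i\in S}R_i<\uH(X_S\mid X_0)$ for all $S$. Suppose that each
$\Phi_i^{(n)}$ is uniform over a family whose cost $k_i^{(n)}$
satisfies
\begin{equation}\label{eq:cost}
\limsup_{n\to\infty}\frac1n\ln\bigl(1+k_i^{(n)}\bigr)<\uH(X_i).
\end{equation}
Then, for any $\epsilon_1,\epsilon_2>0$ and all sufficiently large $n$,
\[
P\bigl\{d(X^{(n)}\mid\Phi^{(n)})\ge\epsilon_1\bigr\}
\le\exp\Bigl(-\e^{\,n(\min_i\uH(X_i)-\epsilon_2)}\Bigr).
\]
At such rates, condition \eqref{eq:cost} holds for both
pure-random-bin and equal-random-bin maps.
\end{theorem}

\begin{proof}
Let $h=\min_i\uH(X_i)$, which is positive by \eqref{eq:cost}. Choose
$0<\eta<\min\{\epsilon_2,h\}$ so small that, for large $n$ and for all
$S$ and $i$,
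\[
\sum_{j\in S}\rho_j^{(n)}\le\uH(X_S\mid X_0)-2\eta,
\qquad
k_i^{(n)}\le\e^{n(\uH(X_i)-2\eta)} .
\]
Apply Lemma~\ref{lem:concentration} to $X^{(n)}$ with
\[
t=2^m\e^{-n\eta},\qquad
\beta_i=\e^{-n(\uH(X_i)-\eta)},\qquad
\delta=\frac{\epsilon_1}{2m},
\]
and with $G$ the set of all outcomes that meet its conditions. By
\eqref{eq:weight} and the definition of the spectral inf-entropy
rates, $P\{X^{(n)}\notin G\}\to0$. For large $n$, the threshold in the
lemma is therefore below $\epsilon_1$, and also
$k_i^{(n)}\le\delta^2/\beta_i$. The probability in the theorem is then
at most $m\exp(-\delta^2\e^{n(h-\eta)})$, which is eventually below
the stated bound.

For either ensemble, Lemma~\ref{lem:count} gives
$k_i^{(n)}\le M_i^{(n)}\ln(|\cX_i|^n+1)=\e^{n(R_i+o(1))}$. Since
$0\le R_i<\uH(X_i\mid X_0)\le\uH(X_i)$ by
Proposition~\ref{prop:entropy}, condition \eqref{eq:cost} follows.
\end{proof}

Every interior point of $\cR(X)$ satisfies the strict inequalities
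assumed above. Hence Theorem~\ref{thm:concentration} contains
Theorems~4.2 and~4.5 of \cite{Yang}.

\begin{remark}
The use of McDiarmid's inequality for pure random binning is taken
from \cite{Yang}, and doubly-exponential bounds for a single source
appear already in \cite{AhlswedeCsiszar}. Lemma~\ref{lem:count} is the
classical count of types \cite{CsiszarKorner}. Dividing a tail bound
by the probability of a conditioning event is also a standard device;
see, e.g., \cite[Chapter~5]{MitzenmacherUpfal}.

Our addition is to make this division for each source separately.
Conditioning all the maps at once would cost about
$\e^{n\max_iR_i}$ in the exponent, which can exceed the available
$\e^{n\min_i\uH(X_i)}$. In Lemma~\ref{lem:concentration}, the cost of
source $i$ is set against its own term $1/\beta_i$.
\end{remark}

\begin{remark}\label{rem:finite}
Lemma~\ref{lem:concentration} takes the place of the finite-length
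Lemmas~4.1 and~4.4 of \cite{Yang}, but it is a different inequality.
For equal bins its exponent contains the cost $M_i\ln(|\cX_i|+1)$,
which is absent from Lemma~4.4 of \cite{Yang}. We do not claim the
constants of those lemmas. As shown above, the difference has no
effect on the concentration theorems.
\end{remark}

\section{Conclusion}

The rate region of separate random number generation follows from the
mean of the weight under the ideal distribution and one collision
estimate. At interior rates, doubly-exponential concentration follows
by averaging the deficit over one source at a time. This argument uses
only the sizes of the families from which the extractors are drawn.
The theorem for equal bins thus reduces to the fact that a central
multinomial coefficient is the largest.

\appendix
\section{Useful Facts}

\begin{proposition}[McDiarmid's inequality
\cite{McDiarmid89,McDiarmid98}]\label{prop:mcdiarmid}
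Let $\xi=(\xi_1,\ldots,\xi_N)$ have independent components with values
in finite sets. Suppose that changing the $j$th argument of a real
function $f$ changes its value by at most $c_j$, and that
$\sum_jc_j^2\le\beta$ with $\beta>0$. Then, for $\delta>0$,
\[
P\{f(\xi)-\E f(\xi)\ge\delta\}\le\e^{-2\delta^2/\beta}.
\]
\end{proposition}

\begin{proposition}\label{prop:entropy}
For every general source and every $S$,
\[
0\le\uH(X_S\mid X_0)\le\uH(X_S)\le\sum_{i\in S}\ln|\cX_i|,
\]
where $\uH(X_S)$ is defined without conditioning.
\end{proposition}

\begin{proof}
The first inequality holds because $h_S^{(n)}\ge0$. With the
superscripts $(n)$ omitted, each of the ratios
\[
\frac{P_{X_S}(X_S)}{P_{X_S|X_0}(X_S\mid X_0)}
\qquad\text{and}\qquad
\frac{\prod_{i\in S}|\cX_i|^{-n}}{P_{X_S}(X_S)}
\]
has mean at most one. So, for every $\delta>0$, each exceeds
$\e^{n\delta}$ with probability at most $\e^{-n\delta}$. Taking
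logarithms and dividing by $n$ gives the other two inequalities.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{vonNeumann}
J.~von Neumann, ``Various techniques used in connection with random
digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol.~12,
pp.~36--38, 1951.

\bibitem{VembuVerdu}
S.~Vembu and S.~Verd\'u, ``Generating random bits from an arbitrary
source: Fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
no.~5, pp.~1322--1332, 1995.

\bibitem{Han}
T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}.
Springer, 2003.

\bibitem{Bloch}
M.~Bloch, ``Channel intrinsic randomness,'' in \emph{Proc. IEEE Int.
Symp. Inf. Theory}, 2010.

\bibitem{YAG14}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via
output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory},
vol.~60, no.~11, 2014, arXiv:1203.0730.

\bibitem{YAG13}
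M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Non-asymptotic output
statistics of random binning and its applications,'' in \emph{Proc.
IEEE Int. Symp. Inf. Theory}, 2013, arXiv:1303.0695.

\bibitem{CarterWegman}
J.~L. Carter and M.~N. Wegman, ``Universal classes of hash
functions,'' \emph{J. Comput. Syst. Sci.}, vol.~18, no.~2,
pp.~143--154, 1979.

\bibitem{ILL}
R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation
from one-way functions,'' in \emph{Proc. ACM Symp. Theory of
Computing}, 1989, pp.~12--24.

\bibitem{Wullschleger}
J.~Wullschleger, ``Oblivious-transfer amplification,'' in \emph{Proc.
EUROCRYPT}, 2007; see also arXiv:cs/0608076.

\bibitem{Chou}
R.~A. Chou, ``Distributed secret sharing over a public channel from
correlated random variables,'' \emph{IEEE Trans. Inf. Theory},
vol.~70, 2024.

\bibitem{ColomerWinter}
P.~Colomer and A.~Winter, ``Decoupling by local random unitaries
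without simultaneous smoothing, and applications to multi-user quantum
information tasks,'' arXiv:2304.12114, 2023.

\bibitem{ReguCheng}
B.~Regula and H.-C. Cheng, ``Sharp one-shot bounds and optimal
exponents of universal randomness extraction,'' arXiv:2611.33270, 2026.

\bibitem{Yang}
S.~Yang, ``Separate random number generation from correlated
sources,'' arXiv:1409.1662, 2014.

\bibitem{YHZ}
S.~Yang, T.~Honold, and Z.~Zhang, ``Beyond countable alphabets: An
extension of the information-spectrum approach,'' arXiv:1602.00376,
2016.

\bibitem{AhlswedeCsiszar}
R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information
theory and cryptography, Part~II: CR capacity,'' \emph{IEEE Trans.
Inf. Theory}, vol.~44, no.~1, pp.~225--240, 1998.

\bibitem{CsiszarKorner}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge
University Press, 2011.

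\bibitem{MitzenmacherUpfal}
M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem{McDiarmid89}
C.~McDiarmid, ``On the method of bounded differences,'' in
\emph{Surveys in Combinatorics}. Cambridge University Press, 1989,
pp.~148--188.

\bibitem{McDiarmid98}
C.~McDiarmid, ``Concentration,'' in \emph{Probabilistic Methods for
Algorithmic Discrete Mathematics}. Springer, 1998, pp.~195--248.

\end{thebibliography}

\end{document}
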